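# Leader-Following Control without Communication over Jointly Connected Networks: Reciprocal versus One-Way Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader-following is studied for identical, controllable and observable linear agents with a scalar output. Each follower senses only a weighted sum of its relative outputs, and no messages are exchanged. The weights are bounded and unknown, and may vary arbitrarily in time subject to uniform joint connectivity. When sensing among the followers is undirected, or more generally cut-balanced, a nonlinear periodic protocol is constructed that tracks the leader at any prescribed exponential rate, however unstable the agents are. Its error under disturbances is linear in their size. It requires a common clock and the constants that define the network class. For general directed networks, tracking is shown to be possible in every such class if and only if the agents have no nonzero eigenvalue in the closed right half-plane. The necessity holds for all deterministic causal protocols that leave an agreed formation undisturbed.

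## 1 Introduction

Neighbor-based rules allow a group of agents to follow a leader that few of them can see. For first-order agents, it is enough that the links active in each time window together form a connected graph (Jadbabaie, Lin, & Morse, 2003; Moreau, 2004). The problem is harder when part of the leader's state is hidden. Hong, Chen, and Bushnell (2008) showed that double integrators can recover an unknown leader velocity although all they learn from the network is one weighted sum of relative positions. Their graph is undirected, and it has to be connected for a sufficiently large part of the time.

Later work relaxed this connectivity requirement, usually at the cost of restricting the dynamics or adding communication. Su and Huang (2012) treated marginally stable agents on jointly connected undirected graphs. Scardovi and Sepulchre (2009) allowed directed graphs, with exchange of controller states and no exponentially unstable modes. Seo, Shim, and Back (2009) avoided that exchange on a fixed graph by low gain. Limited exponential instability was admitted by Wang, Zhu, and Feng (2019) for leaderless consensus, and by Chen, Liu, and Huang (2026) for leader-following and distributed observers. The latter paper is the closest to this one. It assumes a dwell time and a growth rate below a bound determined by the switching graph, and its consensus law uses relative states. Such limits are real for static linear feedback, which can fail even for one follower (Chitour & Sigalotti, 2010). Arbitrary instability can be handled when agents send each other estimates together with their age (Mitra, Richards, Bagchi, & Sundaram, 2022).

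The aim here is to determine which leaders can be followed from the summed measurement of Hong et al. (2008) alone, under joint connectivity and without a dwell time. The answer depends on whether sensing is mutual. On reciprocal networks, which include the undirected ones, every controllable and observable linear agent can track at every exponential rate (Theorem 1). The protocol is nonlinear and periodic, and it uses a common clock and known bounds on the network. On general directed networks with time-varying real weights, only integrator chains with additional stable modes can track at every level of connectivity (Theorem 2). This limitation applies to every deterministic causal protocol that preserves agreement.

Several ingredients are borrowed. Moving in one direction only comes from max-consensus (Cortés, 2008), and enlarging an unknown error bound is the zooming idea of Brockett and Liberzon (2000). The reciprocity condition is the cut-balance of Hendrickx and Tsitsiklis (2013). Indistinguishable executions are a standard tool for lower bounds in distributed computing (see Függer, Nowak, & Schwarz, 2021). The new step, to our knowledge, is a test by which a follower recognizes from its summed measurement the instants at which its output agrees with the leader's.

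## 2 Preliminaries

The leader, labelled 0, and the $n$ followers obey

$$
\dot x_0=Ax_0+Bu_0,\qquad \dot x_i=Ax_i+B(u_0+u_i)+\delta_i^1,\qquad x_i\in\mathbb R^d. \tag{1}
$$

As in Hong et al. (2008), $u_0$ is known to all agents. The pair $(A,B)$ is controllable, $C$ is a row vector, and $(C,A)$ is observable. Follower $i$ measures only

$$
e_i=\sum_{j=0}^n a_{ij}(t)\,C(x_i-x_j)+\delta_i^2 . \tag{2}
$$

The weights $a_{ij}:[0,\infty)\to[0,1]$ are measurable and unknown, with $a_{ii}=0$. The disturbances are measurable and satisfy $|\delta_i^1|,|\delta_i^2|\le\Delta$. Put $\xi_i=x_i-x_0$ and $|\xi|=\max_i|\xi_i|$.

Let $0<\mu\le T$. The network is **$(T,\mu)$-connected** if, for every $t\ge0$ and every nonempty set $S$ of followers, there are $i\in S$ and $j\in\{0,\dots,n\}\setminus S$ with

$$
\int_t^{t+T}a_{ij}\ge\mu . \tag{3}
$$

It need not be connected at any instant. For $\kappa\ge1$, it is **$\kappa$-reciprocal** if, at all times and for every partition of the followers into sets $S$ and $S'$,

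$$
\sum_{i\in S,\,j\in S'}a_{ij}\le\kappa\sum_{i\in S,\,j\in S'}a_{ji}. \tag{4}
$$

Undirected and weight-balanced follower graphs satisfy (4) with $\kappa=1$.

A **protocol** assigns to each follower a deterministic causal map from $e_i$ to $u_i$. The maps may depend on time, on $(A,B,C)$ and on the constants of the network class. The closed loop must have a unique solution on every interval $[0,t]$. The goal is the estimate

$$
|\xi(t)|\le Me^{-Rt}|\xi(0)|+M\Delta,\qquad t\ge0, \tag{5}
$$

with the same $M,R>0$ for all networks in the class, all initial states and all $\Delta\geq0$.

Write $a^\pm=\max\{\pm a,0\}$. For $y\in\mathbb R^n$, set $y_0=0$ and

$$
(Hy)_i=\sum_{j=0}^na_{ij}(y_i-y_j),\qquad \mathcal E(y)=\sum_{i=1}^n\sum_{j=0}^na_{ij}(y_i-y_j)^2 .
$$

The Cauchy–Schwarz inequality gives $(Hy)_i^2\le n\,\mathcal E(y)$. Three elementary lemmas are needed.

**Lemma 1.** *Suppose (4) holds at a given time, and let $\Lambda=\kappa^{n-1}$. There are $w_1,\dots,w_n\in[1,\Lambda]$ such that, for all $y$:*

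*(a) $\sum_iw_iy_i(Hy)_i\ge\frac12\mathcal E(y)$;*

*(b) $\sum_{i\in S}w_i(Hy)_i\ge0$ for every nonempty set $S$ of followers such that $y_i\ge y_j$ whenever $i\in S$ and $j\in\{0,\dots,n\}\setminus S$.*

Proof: By (4), a set of followers with no outgoing arc has no incoming arc. Each component of the follower graph is therefore strongly connected. On each component, the Perron–Frobenius theorem gives $w_i>0$, with smallest value 1, such that $w_i\sum_{j\ge1}a_{ij}=\sum_{j\ge1}w_ja_{ji}$. Equivalently,

$$
\sum_{i,j\ge1}w_ia_{ij}(v_i-v_j)=0\qquad\text{for all }v\in\mathbb R^n. \tag{6}
$$

Order the $w_i$ of a component as $w_{(1)}\ge w_{(2)}\ge\cdots$, and let $v$ be the indicator of the first $k$ nodes. Then (6) and (4) give $w_{(k)}\le\kappa w_{(k+1)}$. Hence $w_i\le\Lambda$.

For (a), use $2y_i(y_i-y_j)=(y_i-y_j)^2+y_i^2-y_j^2$ and (6) with $v_i=y_i^2$. For (b), take $v_i=(y_i-\min_Sy)^+$ and note that $\mathbf 1_S(i)(y_i-y_j)\ge v_i-v_j$. The leader contributes $w_ia_{i0}y_i^2$ in (a) and $w_ia_{i0}y_i\ge0$ in (b). ∎

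Fix $\Theta=(2n+1)nT$. Let $\mathcal F$ be the space of functions $t\mapsto Ce^{At}v$, $v\in\mathbb R^d$, with the norm

$$
\|f\|=\max_{0\le t\le\Theta}\max\{|f(t)|,|\dot f(t)|\}.
$$

By observability, $v\mapsto Ce^{At}v$ is an isomorphism onto $\mathcal F$.

**Lemma 2.** *For $m_1,m_2>0$ there is $\omega(m_1,m_2)>0$ such that $\int_0^\Theta wf^2\ge\omega(m_1,m_2)\|f\|^2$ for all $f\in\mathcal F$ and all $w\ge0$ with $\int_0^\Theta w\ge m_1$ and $\int_0^\Theta w^2\le m_2$.*

Proof: These $w$ form a weakly compact subset of $L^2$, and the unit sphere of $\mathcal F$ is compact. If such $w$ exist, the infimum of $\int wf^2$ over the two sets is thus attained. It is positive because a nonzero $f\in\mathcal F$ has finitely many zeros in $[0,\Theta]$. ∎

The next fact is essentially due to Moreau (2004). A proof is included to show that the constants are uniform.

**Lemma 3.** *On $(T,\mu)$-connected networks, the transition matrix of $\dot y=-Hy$ satisfies $\|\Phi(t,s)\|_\infty\le ce^{-\lambda(t-s)}$, where $c,\lambda>0$ depend only on $n,T,\mu$.*

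Proof: The matrix $\Phi$ is nonnegative with row sums at most 1, so it suffices to consider $y(s)=\mathbf 1$. Then $q_i=1-y_i\ge0$, $q_0=1$, and $\dot q_i\ge-nq_i+\sum_ja_{ij}q_j$. Suppose that $q_j\ge b$ at the start of a window of length $T$, on a proper set of nodes containing the leader. These nodes keep $q_j\ge be^{-nT}$ during the window. By (3), one more node ends it with $q_i\ge\mu be^{-2nT}$. Therefore

$$
\|\Phi(s+nT,s)\|_\infty\le1-\big(\min\{1,\mu\}e^{-2nT}\big)^n,
$$

and the claim follows by iteration. ∎

## 3 Main Results

We first describe the protocol for reciprocal networks. It is the same for all followers. It has period $\Theta+1$, and its memory is erased at the start of each period, so only the first period is described. During $[0,\Theta]$, follower $i$ estimates its free error

$$
f_i(t)=Ce^{At}\xi_i(0).
$$

During $[\Theta,\Theta+1]$, it cancels the estimated error.

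*Moving the output.* The follower integrates $\dot\chi_i=A\chi_i+Bu_i$ with $\chi_i(0)=0$. Let $\rho$ be the least positive integer with $CA^{\rho-1}B\ne0$, and choose $b_*$ with $CA^{\rho-1}Bb_*=1$. Given a scalar command $z_i$, it applies

$$
u_i=\tau^{-\rho}b_*\big[z_i-C(I+\tau A)^\rho\chi_i\big],\qquad\tau>0. \tag{7}
$$

Then $(1+\tau\,d/dt)^\rho C\chi_i=z_i$. Thus $C\chi_i$ is the convolution of $z_i$ with a probability density on $[0,\infty)$ of mean $\rho\tau$. On $[0,\Theta]$, the measurement (2) can be written as

$$
e=Hy+\nu,\qquad y_i=f_i+z_i, \tag{8}
$$

where

$$
|\nu_i(t)|\le2n\max_j|C\chi_j(t)-z_j(t)|+c\Delta . \tag{9}
$$

*Stages.* The interval $[0,\Theta]$ is divided into $2n+1$ *trials*, each consisting of $n$ *stages* of length $T$. A stage $I$ has parameters $h,K,\beta>0$, where $h\le1/2$ and $T/h$ is an integer. It is divided into *slots* $[t_k,t_k+h)$.

Follower $i$ enters the stage with an estimate $\hat f_i\in\mathcal F$ and a radius $r_i\ge0$. In each slot it commands $z_i=p_i-\hat f_i$, where

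$$
p_i(t)=-r_i+2r_i(t-t_k)+\min\Big\{2r_i,\;K\int_{t_k}^te_i^-\Big\}. \tag{10}
$$

The function $p_i$ is nondecreasing in each slot, and $|p_i|\le2r_i$. At the end of the stage, the follower *locks* if

$$
r_i>0\qquad\text{and}\qquad\int_Ie_i^+\ge\beta r_i. \tag{11}
$$

In that case it computes the weighted least-squares fit

$$
g_i=\arg\min\Big\{\int_Ie_i^+(g+p_i)^2:\ g\in\mathcal F,\ \|g\|\le r_i\Big\} \tag{12}
$$

and replaces $(\hat f_i,r_i)$ by $(\hat f_i+g_i,0)$. The minimizer is unique by strict convexity. If the follower does not lock, the pair is unchanged.

*Trials.* Trial $q$ starts from $(\hat f_i,r_i)=(0,s_i^q)$, where

$$
s_i^1=0,\qquad s_i^{q+1}=\frac1{\varepsilon_q}\Big(s_i^q+\int_{\text{trial }q}|e_i|\Big),\qquad0<\varepsilon_q<1. \tag{13}
$$

Write the estimate at the end of trial $q$ as $Ce^{At}\hat\xi_i^q$, and let $\hat\xi_i$ be the coordinatewise median of $\hat\xi_i^1,\dots,\hat\xi_i^{2n+1}$. During $[\Theta,\Theta+1]$, the follower applies the minimum-energy input that steers $\chi_i$ to $-e^{A(\Theta+1)}\hat\xi_i$.

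In each slot, the closed loop is a differential equation that is measurable in time and globally Lipschitz in the state. The protocol is therefore well posed.

**Remark 1.** The mechanism is as follows. A follower with a large enough radius starts each slot below the leader and creeps upward. It gives way at once to an upward pull ($e_i<0$), but resists a downward pull. By reciprocity, other searching followers cannot keep pulling it down, because they are pulled up in return. A lasting downward pull therefore marks the instants at which the follower has just passed the leader, or a follower already on the leader's trajectory. The fit (12) uses those instants.

**Theorem 1.** *Let $(A,B)$ be controllable and $(C,A)$ observable. For all $n,T,\mu,\kappa$ and every $R>0$, the parameters of (7) and (10)–(13) can be chosen so that (5) holds, for some $M$, on all $(T,\mu)$-connected $\kappa$-reciprocal networks.*

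The proof treats a stage, then a trial, then a period. The network is $(T,\mu)$-connected and $\kappa$-reciprocal throughout. In a given stage, put $\phi_i=f_i-\hat f_i$, so that $y_i=\phi_i+p_i$. Call follower $i$

- *covered* if $\|\phi_i\|\le r_i$;
- *$\varepsilon$-settled* if $\|\phi_i\|\le\varepsilon$ and $r_i\le\varepsilon$;
- *$\varepsilon$-silent* if $r_i\le\varepsilon$ and $\int_I|e_i|\le\varepsilon$.

**Lemma 4.** *For each $\varepsilon'\in(0,1)$ there are $h,K,\beta$ and $\varepsilon\in(0,\varepsilon')$ with the following property. Suppose that $\|\phi_i\|\le2$, $r_i\le1$ and $\|\nu_i\|_{L^2(I)}\le\varepsilon$ for all $i$, and that each follower is covered, $\varepsilon$-settled or $\varepsilon$-silent. Then, after the stage:*

*(a) each $\varepsilon$-settled follower is $\varepsilon'$-settled, and each covered follower is unchanged or $\varepsilon'$-settled;*

*(b) if some followers were not $\varepsilon$-settled, at least one of them is $\varepsilon'$-settled.*

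Proof: Put

$$
\gamma=\frac{\varepsilon'}2,\qquad c_0=\frac{\mu^3}{128T^2},\qquad m=\frac{c_0\gamma^2}{16n\Lambda},\qquad\beta=mh .
$$

We choose $h$ small, then $K$ large, and finally $\varepsilon\le\min\{h,\gamma\}$ small. The constants $c,c_1$ below do not depend on these three choices. Since $\|g_i\|\le r_i$,

$$
\|\phi_i\|\le\gamma\ \text{ and }\ r_i\le\gamma\quad\Longrightarrow\quad i\text{ is }\varepsilon'\text{-settled after the stage.} \tag{14}
$$

This proves the first assertion in (a).

Let $D$ be the set of $\varepsilon$-settled followers, $V$ the set of covered followers outside $D$, and $U$ the set of remaining followers. Those in $U$ are $\varepsilon$-silent. For all $i$ we have $|y_i|\le4$ and $|(Hy)_i|\le8n$. Moreover, $|y_i|\le3\varepsilon$ on $D$ and $y_i\ge-2$ on $V$.

*Step 1: followers in $V$ barely pass the leader.* Let $Y$ be the maximum of $3\varepsilon$ and the $y_i$, $i\in V$. It is absolutely continuous in each slot, and it starts each slot at $3\varepsilon$ because $\phi_i-r_i\le0$ on $V$.

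Suppose that $Y=y_i>3\varepsilon$ with $i\in V$. Lemma 1(b), applied to $S=\{i\}\cup\{j\in U:y_j>y_i\}$, gives

$$
e_i^-\le\Lambda\sum_{j\in U}|e_j|+\Lambda\sum_{j=1}^n|\nu_j| .
$$

Also, $\dot y_i\le3+Ke_i^-$ by (10). Integration over a slot yields

$$
Y\le3\varepsilon+3h+K\Lambda n(1+\sqrt T)\varepsilon .
$$

Thus, if $\varepsilon$ is small enough for the chosen $h$ and $K$,

$$
y_i\le4h\quad\text{on }I,\qquad i\in V. \tag{15}
$$

*Step 2: an energy estimate.* By Lemma 1(a) and (8), at almost every time,

$$
\tfrac12\mathcal E(y)+\sum_i(y_ie_i)^-\le\Lambda\sum_i(y_ie_i)^++4\Lambda\sum_i|\nu_i| .
$$

For $i\in D\cup U$, we have $\int_I|y_ie_i|\le c\varepsilon$. For $i\in V$, write $(y_ie_i)^+=y_i^+e_i^++y_i^-e_i^-$.

Once the minimum in (10) reaches $2r_i$, we have $p_i\ge r_i$, and hence $y_i\ge0$, for the rest of the slot. In each slot, the integral of $e_i^-$ over $\{y_i<0\}$ is therefore at most $2/K$. It follows that $\int_Iy_i^-e_i^-\le4T/(hK)$.

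Set $E=\int_I\mathcal E(y)$ and $W=\sum_{i\in V}\int_Ie_i^+$. With (15), we obtain

$$
\tfrac12E+\sum_{i\in V}\int_Ie_i^+y_i^-\le4\Lambda hW+\eta,\qquad\eta=c\Big(\frac1{hK}+\varepsilon\Big). \tag{16}
$$

Choose $K$ and $\varepsilon$ so that

$$
\eta\le\min\{1,c_0\gamma^2/4\}\,h^2. \tag{17}
$$

Since $\|e_i\|_{L^2(I)}\le\sqrt{nE}+\varepsilon$, we have $W\le n\sqrt T(\sqrt{nE}+h)$. Then (16) gives $E\le ch\sqrt E+ch^2$, so $E\le ch^2$ and $W\le ch$, with a new $c$. For $i\in V$ we also have $y_i^2\le16h^2+2y_i^-$. Using (16) once more, we find $c_1$ such that

$$
E\le c_1h^2,\qquad\int_Ie_i^2\le c_1h^2,\qquad\int_Ie_i^+y_i^2\le c_1h^2\quad(i\in V). \tag{18}
$$

*Step 3: every lock in $V$ is accurate.* Suppose that $i\in V$ locks. If $r_i\le\gamma$, then (14) applies. Otherwise, let $w=e_i^+/h$ on $I$ and $w=0$ elsewhere. By (11) and (18), $\int w\ge m\gamma$ and $\int w^2\le c_1$.

The function $\phi_i$ is feasible in (12), and $\int w(\phi_i+p_i)^2=\int wy_i^2\le c_1h$. By optimality, the same bound holds with $g_i$ in place of $\phi_i$. The triangle inequality and Lemma 2 give

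$$
\omega(m\gamma,c_1)\|\phi_i-g_i\|^2\le\int w(\phi_i-g_i)^2\le4c_1h .
$$

For small $h$, follower $i$ is therefore $\varepsilon'$-settled. This completes (a).

*Step 4: one more follower settles.* Suppose that $V\cup U$ is nonempty. By (3), there are $i\in V\cup U$ and $j\in D\cup\{0\}$ with $\int_Ia_{ij}\ge\mu$. Since $|y_j|\le3\varepsilon$,

$$
\Big(\int_Ia_{ij}y_i^2\Big)^{1/2}\le\sqrt E+3\varepsilon\sqrt T. \tag{19}
$$

If $i\in U$, then $|y_i-\phi_i|\le2\varepsilon$. Lemma 2, (18) and (19) give

$$
\omega(\mu,T)^{1/2}\|\phi_i\|\le(\sqrt{c_1}+5\sqrt T)h,
$$

so (14) applies for small $h$. It also applies if $i\in V$ and $r_i\le\gamma$.

There remains the case $i\in V$ with $r_i>\gamma$. In each slot, $\dot y_i\ge\dot\phi_i+2r_i\ge\gamma$. Hence the set where $|y_i|\le\gamma h\mu/(4T)$ has measure at most $h\mu/(2T)$ in each slot, and at most $\mu/2$ in $I$. Since $a_{ij}\le1$,

$$
\int_Ia_{ij}y_i^2\ge\frac\mu2\Big(\frac{\gamma h\mu}{4T}\Big)^2=4c_0\gamma^2h^2 .
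$$

For small $\varepsilon$, (19) then gives $E\ge c_0\gamma^2h^2$. By (16) and (17),

$$
W\ge\frac{c_0\gamma^2h}{16\Lambda}=n\beta .
$$

Some $k\in V$ thus has $\int_Ie_k^+\ge\beta\ge\beta r_k$. Also $r_k>0$, because $k$ is covered but not $\varepsilon$-settled. So $k$ locks, and Step 3 shows that it becomes $\varepsilon'$-settled. ∎

**Lemma 5.** *For each $\theta\in(0,1)$ there are parameters for $n$ stages and $\varepsilon\in(0,1)$ with the following property. Let a trial start with radii $s_i$. Let $S>0$ satisfy $\|f_i\|\le S$, $s_i\le S$ and $\|\nu_i\|_{L^2(\mathrm{trial})}\le\varepsilon S$ for all $i$. Suppose that each follower satisfies*

$$
\|f_i\|\le s_i\qquad\text{or}\qquad s_i+\int_{\mathrm{trial}}|e_i|\le\varepsilon S. \tag{20}
$$

*Then $\|f_i-\hat f_i\|\le\theta S$ for all $i$ at the end of the trial.*

Proof: Relations (8) and (10)–(12) are positively homogeneous, so take $S=1$. Set $\theta_n=\theta$. For $k=n,\dots,1$, apply Lemma 4 with $\varepsilon'=\theta_k$ to obtain the parameters of stage $k$ and a tolerance $\theta_{k-1}<\theta_k$. Put $\varepsilon=\theta_0$.

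A follower locks at most once in a trial, so $\|\hat f_i\|\le s_i$ and $\|\phi_i\|\le2$ throughout. A follower satisfying the second condition in (20) is $\varepsilon$-silent in every stage. By Lemma 4 and induction, after stage $k$ every other follower is covered or $\theta_k$-settled, and at least $k$ followers in total are $\theta_k$-settled. Take $k=n$. ∎

Proof of Theorem 1: Let $\theta\in(0,1)$, to be fixed at the end, and put $N_1=1$. For $q=1,\dots,2n+1$ in turn, apply Lemma 5 with accuracy $\theta/N_q$. This gives the parameters of trial $q$ and the number $\varepsilon_q$ in (13). Then put

$$
N_{q+1}=\big(1+8n^2T+\sqrt{nT}\big)N_q/\varepsilon_q .
$$

Let $\varepsilon_*=\min_q\varepsilon_q$. None of these choices involves $\tau$.

We next bound $\nu$. Extend $z_j$ by zero to negative times. The $s_j^q$ are nondecreasing in $q$, the number of slots is fixed, and $p_j$ is monotone in each slot. Hence, up to the end of trial $q$, both the supremum and the total variation of $z_j$ are at most $cs_j^q$.

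By the convolution property of (7), on the same interval $C\chi_j-z_j$ has $L^1$ norm at most $\rho\tau cs_j^q$ and supremum at most $2cs_j^q$. By (9),

$$
\|\nu_i\|_{L^2(\text{trial }q)}\le c_2\big(\sqrt\tau\max_js_j^q+\Delta\big), \tag{21}
$$

where $c_2$ is independent of $\tau$. Choose $\tau$ with $c_2\sqrt\tau\le\varepsilon_*/2$. For the analysis only, define

$$
S=\max_i\|f_i\|+2c_2\Delta/\varepsilon_* .
$$

If $S=0$, all errors remain zero, so assume $S>0$.

We claim that $s_i^q\le N_qS$ for all $i$ and $q$. This holds for $q=1$. If it holds for $q$, then (21) gives $\|\nu_i\|_{L^2(\text{trial }q)}\le\varepsilon_qN_qS$. Also $|(Hy)_i|\le8nN_qS$ during that trial. Thus (13) gives $s_i^{q+1}\le N_{q+1}S$, which proves the claim.

Lemma 5 therefore applies to trial $q$, with $N_qS$ in place of $S$, unless (20) fails for some follower $i$. In that event, (13) gives

$$
s_i^{q+1}>N_qS\ge\|f_i\| ,
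$$

and follower $i$ satisfies the first condition in (20) in all later trials. So (20) fails in at most $n$ trials. In each of the others, of which there are at least $n+1$, all followers finish with $\|f_i-\hat f_i\|\le\theta S$.

Each coordinate of the median lies between the smallest and largest values of that coordinate over these accurate trials. Hence $|\xi_i(0)-\hat\xi_i|\le c_3\theta S$, where $c_3$ depends only on $A,C,\Theta$. After the steering interval,

$$
\xi_i(\Theta+1)=e^{A(\Theta+1)}\big(\xi_i(0)-\hat\xi_i\big)+\int_0^{\Theta+1}e^{A(\Theta+1-s)}\delta_i^1(s)\,ds .
$$

The period does not depend on $\theta$. We can therefore choose $\theta$ so that

$$
|\xi(\Theta+1)|\le e^{-R(\Theta+1)}|\xi(0)|+c\Delta .
$$

Within the period, $z_i$, $\chi_i$ and $u_i$ are bounded by fixed multiples of $S$, so $|\xi(t)|\le c(|\xi(0)|+\Delta)$. The network class is invariant under time shifts. Iterating these two estimates over successive periods gives (5). ∎

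**Remark 2.** The followers need no bound on the initial error or on $\Delta$, no identifiers, and no measurement of their own states. Theorem 1 is a solvability result: the gains and the constant $M$ produced by the proof are very large, and they have not been optimized.

Now drop the reciprocity condition (4).

**Theorem 2.** *Let $(A,B)$ be controllable and $(C,A)$ observable, with $C$ a row vector. The following are equivalent.*

*(a) Every eigenvalue of $A$ with nonnegative real part is zero.*

*(b) For all $n,T,\mu$, some protocol achieves (5), for some $M,R>0$, on all $(T,\mu)$-connected networks.*

*(c) For $n=2$ and all $T,\mu$, some protocol has the following properties on all $(T,\mu)$-connected networks when $\Delta=0$: $\xi(t)\to0$ from every initial state, and $\xi\equiv0$ if $\xi(0)=0$.*

Proof: Clearly (b) implies (c).

*(a) implies (b).* Decompose $\mathbb R^d=X_0\oplus X_s$, where $A$ is nilpotent on $X_0$ and Hurwitz on $X_s$. If $X_0=\{0\}$, take $u_i=0$. Otherwise, observability shows that $v\mapsto Ce^{At}v$ maps $X_0$ bijectively onto the space $\mathcal P$ of polynomials of degree less than $\dim X_0$. Write $f_i=\pi_i+\sigma_i$ accordingly, with $\pi_i\in\mathcal P$.

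Use a period $2L+1$, with $L\ge1$. During $[0,2L]$, apply (7) with

$$
\dot z_i=-e_i,\qquad z_i(0)=0 .
$$

Let $\hat\pi_i=Ce^{At}\hat\xi_i$, with $\hat\xi_i\in X_0$, be the orthogonal projection of $-z_i$ onto $\mathcal P$ in $L^2[L,2L]$. Then steer $\chi_i$ to $-e^{A(2L+1)}\hat\xi_i$ in unit time.

Let $a=\max_i\max_{[0,2L]}|\pi_i|$, and let $b$ be the largest norm of the $X_s$-components of the $\xi_i(0)$. Then $a+b$ is a norm of $\xi(0)$. Below, $c$ is independent of $L$ and $\tau$, while $c_L$ may depend on $L$ but not on $\tau$.

Rescaling time and using equivalence of norms on $\mathcal P$ gives $|\dot\pi_i|\le ca/L$ on $[0,2L]$. The functions $\sigma_i,\dot\sigma_i$ decay exponentially from a size at most $cb$. Since $\dot y=-Hy+\dot f-\nu$, Lemma 3 yields

$$
\max_{[L,2L]}|\pi_i+z_i|=\max_{[L,2L]}|y_i-\sigma_i|\le c\Big(\frac{a+b}L+\sup|\nu|\Big).
$$

The polynomial $\pi_i-\hat\pi_i$ is the projection of $\pi_i+z_i$. By the same rescaling, it obeys a bound of this form on $[0,5L]$, which contains $[2L+1,4L+1]$. Apart from disturbances, the $X_s$-components of the errors decay freely from one period to the next. So the values of $a,b$ for the next period satisfy

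$$
a_{\rm new}+b_{\rm new}\le c\Big(\frac{a+b}L+\sup|\nu|\Big)+c_L\Delta .
$$

Since $|C\chi_i(t)|\le\sup_{s\le t}|z_i(s)|$, Gronwall's inequality gives $\sup|e|\le c_L(a+b+\Delta)$. Also, $|C\chi_i-z_i|\le\rho\tau\sup|e_i|$. Hence $\sup|\nu|\le c_L(\tau(a+b)+\Delta)$ for $\tau\le1$. Choosing first $L$ large and then $\tau$ small gives

$$
a_{\rm new}+b_{\rm new}\le\tfrac12(a+b)+c_L\Delta .
$$

Within a period, the error is bounded by a fixed multiple of $a+b+\Delta$. Iteration proves (5).

*(c) implies (a).* Suppose first that $A$ has an eigenvalue $\alpha+\mathrm i\Omega$ with $\alpha\ge0$ and $\Omega>0$. By observability, its eigenvector $v$ can be normalized by $Cv=1$. Let $\psi=\Omega t$ modulo $2\pi$, and define

$$
\begin{aligned}
a_{21}&=\tan\psi,& a_{20}&=1-\tan\psi&&\text{for }0<\psi<\pi/4,\\
a_{12}&=\cot\psi,& a_{10}&=1-\cot\psi&&\text{for }\pi/4<\psi<\pi/2,
\end{aligned} \tag{22}
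$$

with all other weights zero. This network is $(T,\mu)$-connected for

$$
T=\frac{2\pi}{\Omega},\qquad\mu=\frac1\Omega\int_0^{\pi/4}(1-\tan\psi)\,d\psi .
$$

Since $\xi(0)=0$ gives $\xi\equiv0$, each follower responds to $e_i\equiv0$ with $Bu_i=0$ almost everywhere. Now take $\xi_1(0)=\operatorname{Re}v$ and $\xi_2(0)=\operatorname{Im}v$. The free output errors are $e^{\alpha t}\cos\Omega t$ and $e^{\alpha t}\sin\Omega t$. Substitution in (2) with the weights (22) gives $e_1\equiv e_2\equiv0$. The free motion is thus the closed-loop solution. It does not converge to zero, contradicting (c).

Suppose next that $A$ has a real eigenvalue $\lambda>0$, with eigenvector $v$ and $Cv=1$. Put $L=(\ln4)/\lambda$, $T=3L$ and $\mu=L/4$, and fix a protocol for this class. Let $u_0=0$, start both followers at zero, and consider the leaders

$$
x_0(t)=\vartheta e^{\lambda t}v,\qquad\vartheta\in I_0=[0,1].
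$$

We construct nested closed intervals $I_k$ of length $4^{-k}$. For each $\vartheta\in I_k$ we also construct a network on $[0,kL)$, in such a way that all these values of $\vartheta$ produce the same measurements and follower trajectories. Each partial network will belong to the class once it is continued by $a_{10}=a_{20}=1$.

On $[kL,(k+1)L)$, let $(i,j)=(1,2)$ for even $k$ and $(i,j)=(2,1)$ for odd $k$. Follower $j$ senses nobody, so $e_j=0$. By causality, the function

$$
g(t)=e^{-\lambda t}Cx_j(t)
$$

on this interval is already determined. Let $m$ be the midpoint of $I_k$. One of the sets $\{g\le m\}$ and $\{g\ge m\}$ has measure at least $L/2$. Call it $Z$.

In the first case, let $I_{k+1}$ be the top quarter of $I_k$. In the second case, let it be the bottom quarter. Let $\vartheta_k$ be the endpoint of $I_{k+1}$ nearest to $m$. For $\vartheta\in I_{k+1}$ and $t\in Z$, set

$$
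a_{i0}=\frac{\vartheta_k-g(t)}{\vartheta-g(t)}\in[\tfrac12,1],\qquad a_{ij}=1-a_{i0},
$$

and let all weights vanish outside $Z$. Then

$$
e_i=\mathbf 1_Z(t)\big(Cx_i-\vartheta_ke^{\lambda t}\big),
$$

which does not involve $\vartheta$. The follower trajectories for $\vartheta=\vartheta_k$ therefore solve the closed loop for every $\vartheta\in I_{k+1}$. This completes the induction.

In each of these intervals, $\int a_{i0}\ge L/4$. Every window of length $3L$ contains one full interval for each follower, so the networks are $(T,\mu)$-connected. Finally, take $\vartheta\in\bigcap_kI_k$. For every $k$, on the corresponding set $Z$,

$$
|C\xi_j(t)|=e^{\lambda t}|g(t)-\vartheta|\ge4^k\cdot\frac{4^{-k}}4=\frac14 .
$$

This contradicts (c). ∎

**Remark 3.** In both counterexamples, each follower senses the leader directly in every window. The link is masked by the other follower, which feels nothing in return. The masking uses real time-varying weights. Theorem 2 makes no impossibility claim for a fixed finite family of graphs with a known dwell time, or for randomized protocols.

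As an illustration, take two harmonic oscillators with position output:

$$
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=(1\ \ 0).
$$

On the network (22) with $\Omega=1$, no protocol that preserves agreement tracks the leader from all initial states. Now give each link between the followers a reverse link whose weight is smaller by a factor $\kappa$. For every finite $\kappa$, the network is then $\kappa$-reciprocal, and Theorem 1 provides tracking at any prescribed rate. The double integrators of Hong et al. (2008) can track on both networks by Theorem 2, without measuring their own velocities.

## 4 Conclusions

For identical controllable and observable linear agents with a scalar output, we have determined when one summed relative measurement per follower suffices for leader-following under uniform joint connectivity. With reciprocal sensing, a common clock and known network bounds, it always suffices, at any exponential rate and with bounded error under bounded disturbances. With unrestricted one-way sensing, deterministic protocols that preserve agreement succeed in every network class exactly when the leader's nondecaying motions are polynomial. It remains open whether the common clock can be removed in the reciprocal case, and how small the overshoot can be for a given rate.

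## References

Brockett, R. W., & Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Trans. Automatic Control*, 45(7), 1279–1289.

Chen, Y., Liu, T., & Huang, J. (2026). Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems. arXiv:2602.07975.

Chitour, Y., & Sigalotti, M. (2010). On the stabilization of persistently excited linear systems. *SIAM J. Control and Optimization*, 48(6), 4032–4055.

Cortés, J. (2008). Distributed algorithms for reaching consensus on general functions. *Automatica*, 44(3), 726–737.

Függer, M., Nowak, T., & Schwarz, M. (2021). Tight bounds for asymptotic and approximate consensus. *Journal of the ACM*, 68(6).

Hendrickx, J. M., & Tsitsiklis, J. N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automatic Control*, 58(1), 214–218.

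Hong, Y., Chen, G., & Bushnell, L. (2008). Distributed observers design for leader-following control of multi-agent networks. *Automatica*, 44(3), 846–850. Extended version: arXiv:1801.00258.

Jadbabaie, A., Lin, J., & Morse, A. S. (2003). Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Trans. Automatic Control*, 48(6), 988–1001.

Mitra, A., Richards, J. A., Bagchi, S., & Sundaram, S. (2022). Distributed state estimation over time-varying graphs: Exploiting the age-of-information. *IEEE Trans. Automatic Control*, 67(12), 6349–6365.

Moreau, L. (2004). Stability of continuous-time distributed consensus algorithms. *Proc. 43rd IEEE Conf. on Decision and Control*, 3998–4003.

Scardovi, L., & Sepulchre, R. (2009). Synchronization in networks of identical linear systems. *Automatica*, 45(11), 2557–2562.

Seo, J. H., Shim, H., & Back, J. (2009). Consensus of high-order linear systems using dynamic output feedback compensator: Low gain approach. *Automatica*, 45(11), 2659–2664.

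Su, Y., & Huang, J. (2012). Stability of a class of linear switching systems with applications to two consensus problems. *IEEE Trans. Automatic Control*, 57(6), 1420–1430.

Wang, X., Zhu, J., & Feng, J. (2019). A new characteristic of switching topology and synchronization of linear multiagent systems. *IEEE Trans. Automatic Control*, 64(7), 2697–2711.
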